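# Sharp Joint Small Ball Exponents for Gaussian Functional α-Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Rates of convergence for functional α-mixing data are often obtained by assuming that two observations fall in the same small ball with probability of order $\Phi^\kappa$, where $\Phi$ is the probability for one observation. We determine the possible exponents $\kappa$ for centred stationary Gaussian sequences in a separable Banach space, when the semimetric comes from a continuous seminorm and consecutive observations have maximal correlation at most $\rho<1$. Firstly, we bound the joint probability, for all centres and radii, by a weighted product of probabilities of dilated balls. Then, when $-\ln\Phi$ is regularly varying with index $-\gamma<0$ and the centre lies in the Cameron–Martin space, we deduce that $\kappa\in[\kappa_\gamma(\rho),2]$ for an explicit $\kappa_\gamma(\rho)$. Every value in $(\kappa_\gamma(\rho),2]$ is attained by a geometrically mixing sequence. For the Brownian index, $\kappa_2(\rho)=1+\rho^{-1}(1-\rho^2)\operatorname{artanh}\rho$. Finally, we give the optimal lower exponent at rougher centres and apply it to the covariance terms of the local linear estimator.

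**Keywords** Functional data · Strong mixing · Small ball probability · Gaussian correlation inequality · Hypercontractivity.

**Mathematics Subject Classification (2010)** 62G20 · 60G15 · 60E15

## 1 Introduction

For dependent functional data, the variance of a local estimator involves the probability that two observations fall in the same ball. Conditions on this probability appear in Ferraty and Vieu [7] and, for local linear estimators, in Leulmi and Messaci [11]. In their study of conditional distributions and quantiles, Leulmi and Leulmi [10] take mixing coefficients $\alpha(k)\le Ck^{-a}$ with $a>4$ and assume

$$C'\,\Phi_x(h)^{a/(a-1)}<P\big(X_1\in B(x,h),\,X_2\in B(x,h)\big)\le C\,\Phi_x(h)^{a/(a-1)},\tag{H5b}$$

where $\Phi_x(h)=P(X_1\in B(x,h))$. Their uniform results use a version (U5b) with two centres, and $a>6$. Matsuoka and Torrent [14] observed that such a two-sided bound cannot hold at all lags. They replaced it by bounds with lag-dependent exponents between $3/2$ and $5/2$.

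Condition (H5b) prescribes the exponent exactly. It is therefore natural to ask which exponents a Gaussian functional time series can have, given the strength of its dependence and the size of its small balls.

At the origin, Royen's correlation inequality [18] shows that the exponent is at most 2. In the other direction we know of two general tools. Nelson's hypercontractivity [17] gives the exponent $2/(1+\rho)$, where $\rho$ is the maximal correlation. Conditioning on $X_1$ and applying Anderson's inequality [1] gives $1+(1-\rho^2)^{\gamma/2}$ when $-\ln\Phi_0(h)$ varies like $h^{-\gamma}$. We refer to [12] for a survey of such methods.

The first goal of this paper is a non-asymptotic inequality which improves both exponents (see Section 2). The second is to show that the resulting exponent is optimal, and to decide, except at one boundary value, when a Gaussian sequence can satisfy (H5b) at a Cameron–Martin centre (see Section 3). Section 4 treats the covariance terms of the local linear estimator, Section 5 gives numerical values, and the proofs are collected in Section 6.

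We reduce our inequality to Gaussian test functions by a known device: doubling of variables followed by the central limit theorem. It goes back to K. Ball and to Lieb [13]. It was developed for even or centred log-concave functions by Nakamura and Tsuji [16] and by Milman, Nakamura and Tsuji [15]. The weaker exponent $2/(1+\rho^2)$, obtained by keeping only the atom of the measure $\omega$ below, can also be derived from the improved logarithmic Sobolev inequality of Fathi, Indrei and Ledoux [6]. To our knowledge, the inequality over all dilations, the exponent it yields and its optimality are new.

Throughout, $\mathscr F$ is a separable Banach space, $N$ is a continuous seminorm on it, $d(x,y)=N(x-y)$, and $B(x,h)$ is the closed ball for $d$. We set

$$L_x(h)=-\ln\Phi_x(h),\qquad L=L_0,\qquad \psi_{x_1,x_2}(h)=P\big(X_1\in B(x_1,h),\,X_2\in B(x_2,h)\big),$$

and $\psi_x=\psi_{x,x}$. The Cameron–Martin space of $X_1$ is $(\mathcal H,|\cdot|_{\mathcal H})$. We write $u\asymp v$ when $u/v$ is bounded away from zero and infinity.

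**Definition 1** For jointly Gaussian $U_1,U_2$, the maximal correlation $\rho(U_1,U_2)$ is the supremum of the correlations between $\ell(U_1)$ and $\ell'(U_2)$ over continuous linear functionals $\ell,\ell'$.

**Definition 2** For $0\le\rho<1$, put $c=2\rho/(1-\rho^2)$ and let $\omega=\omega_\rho$ be the measure on $[1,\infty)$ given by

$$\omega([1,s])=1+\frac{s^2}{\sqrt{s^4+c^2}},\qquad s\ge1 .$$

It has total mass 2 and an atom of mass $2/(1+\rho^2)$ at 1. For $\gamma>0$, put

$$\kappa_\gamma(\rho)=\int s^{-\gamma}\,\omega(ds)=1+\frac\gamma2\int_0^1\frac{t^{\gamma/2-1}}{\sqrt{1+c^2t^2}}\,dt .$$

The function $\kappa_\gamma$ is continuous and strictly decreasing, with $\kappa_\gamma(0)=2$ and $\kappa_\gamma(\rho)\ge2/(1+\rho^2)$.

## 2 Model and pointwise joint small ball probabilities

We use the following conditions.

(G1) $(X_i)$ is a centred stationary Gaussian sequence in $\mathscr F$, and the law of $X_1$ has full support.

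(G2) $\rho(X_1,X_2)\le\rho$ for some $\rho\in(0,1)$.

(G3) For some $\gamma>0$ and all $s>0$, $L(sh)/L(h)\to s^{-\gamma}$ as $h\to0$.

(G4) The centre $x$ satisfies $\limsup_{h\to0}L_x(h)/L(h)\le\lambda$ for some $\lambda\in[1,\infty)$.

The support condition in (G1) costs nothing, since $\mathscr F$ can be replaced by the support. Condition (G2) holds with $\rho=\sin(2\pi\alpha(1))$ when $0<\alpha(1)<1/4$. Indeed, the events that two centred Gaussian variables with correlation $r$ are positive have covariance $\arcsin(r)/2\pi$ (see [9]). Condition (G3) holds with $\gamma=2$ for Brownian motion in the $L^p$ and supremum norms, and with $\gamma=1/H$ for fractional Brownian motion in the supremum norm [12]. Condition (G4) holds with $\lambda=1$ on $\mathcal H$. Under (G3), it holds with a finite $\lambda$ at almost every centre [5].

**Theorem 1** *Under (G1) and (G2), for all $x_1,x_2\in\mathscr F$ and $h>0$,*

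$$-\ln\psi_{x_1,x_2}(h)\ \ge\ \int L(sh)\,\omega(ds)+\frac{L_{x_1}(h)+L_{x_2}(h)-2L(h)}{1+\rho}.\tag{1}$$

Nelson's inequality is (1) with $\omega$ replaced by the smaller measure $\frac2{1+\rho}\delta_1$. At the origin, Theorem 1 and Royen's inequality together read

$$\Phi_0(h)^2\le\psi_0(h)\le\exp\int\ln\Phi_0(sh)\,\omega(ds).$$

**Theorem 2** *Under (G1)–(G4),*

$$\liminf_{h\to0}\frac{\ln\psi_x(h)}{\ln\Phi_x(h)}\ \ge\ \kappa_\gamma(\rho,\lambda):=\frac1\lambda\,\kappa_\gamma(\rho)+\Big(1-\frac1\lambda\Big)\frac2{1+\rho}.$$

The proofs rest on three lemmas, whose proofs are given in the Appendix. For $v\ge0$ and $t>0$, let

$$G(v)=\ln\big(1+(1+\rho)v\big)+\ln\big(1+(1-\rho)v\big),$$

$$I(t)=\sup_{v\ge0}\{\ln(1+v)-tv\},\qquad J(t)=\sup_{v\ge0}\{G(v)-2tv\}.$$

Thus $I(t)=t-1-\ln t$ for $t\le1$, and $I(t)=0$ for $t\ge1$.

**Lemma 1** *For all $t>0$, $\ J(t)=\int I(s^2t)\,\omega(ds)$.*

Let $\mathsf g$ be the standard Gaussian measure on $\mathbb R^m$. Let $Z,Z'$ be jointly Gaussian, each with law $\mathsf g$, with cross-covariance $\rho\,\mathrm{Id}$, and put $S(F)=E[F(Z)F(Z')]$. We call a finite family $(w_k,s_k)$, with $w_k>0$ and $s_k\ge1$, *admissible* if $\sum_{k:\,s_k\le s}w_k\le\omega([1,s])$ for every $s\ge 1$.

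**Lemma 2** *Let $(w_k,s_k)$ be admissible. Let $f_k=e^{-V_k}$, where $V_k$ is convex on $\mathbb R^m$ with Lipschitz gradient and $\int yf_k(y)\,d\mathsf g(y)=0$. Then $F(y)=\prod_kf_k(s_ky)^{w_k/2}$ satisfies*

$$S(F)\le\prod_k\Big(\int f_k\,d\mathsf g\Big)^{w_k}.$$

**Lemma 3** *Let $K\subset\mathbb R^m$ be closed, convex and symmetric with non-empty interior, and let $x\in\mathbb R^m$. Put $\tilde\omega=\omega-\frac2{1+\rho}\delta_1$, which is a non-negative measure. Then*

$$\ln S(1_{K+x})\le\frac2{1+\rho}\ln\mathsf g(K+x)+\int\ln\mathsf g(sK)\,\tilde\omega(ds).$$

## 3 Uniform bounds and optimality

### 3.1 Centres in the Cameron–Martin space

At these centres, strong correlation in finitely many directions has no effect on the exponent. Let $\mathcal N$ be a finite-dimensional subspace of the Gaussian Hilbert space generated by $(X_1,X_2)$, and define

$$X_i^{\mathcal N}=X_i-E[X_i\mid\mathcal N],\qquad \rho_\infty=\inf_{\mathcal N}\rho\big(X_1^{\mathcal N},X_2^{\mathcal N}\big)\le\rho .$$

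If the cross-correlation operator of $(X_1,X_2)$ is compact, then $\rho_\infty=0$. To see this, let $\mathcal N$ be spanned by the first canonical pairs.

**Theorem 3** *Assume (G1)–(G3), and let $S_{\mathscr F}$ be a bounded subset of $\mathcal H$. For each $\varepsilon>0$ there is $C$ such that, for $0<h\le1$ and $x,x_1,x_2\in S_{\mathscr F}$,*

$$C^{-1}\Phi_0(h)\le\Phi_x(h)\le\Phi_0(h),\qquad C^{-1}\Phi_0(h)^2\le\psi_{x_1,x_2}(h)\le C\,\Phi_0(h)^{\kappa_\gamma(\rho_\infty)-\varepsilon}.$$

### 3.2 The attainable exponents

By an *autoregression with coefficient* $r\in[0,1)$ we mean a stationary Gaussian sequence with $X_{i+1}=rX_i+\sqrt{1-r^2}\,\xi_{i+1}$, where the innovations $\xi_i$ are independent and distributed as $X_1$. It satisfies $\rho(X_1,X_2)=r$ and $\alpha(k)\le r^k/4$.

**Theorem 4** *Fix $\gamma>0$ and $\rho\in(0,1)$.*

*(i) For every $\kappa\in(\kappa_\gamma(\rho),2]$ there are a space $\mathscr F$, an autoregression in $\mathscr F$ with coefficient at most $\rho$, and $A>0$, such that (G1)–(G3) hold and*

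$$\Phi_x(h)\asymp e^{-Ah^{-\gamma}},\qquad \psi_{x_1,x_2}(h)\asymp e^{-\kappa Ah^{-\gamma}},$$

*uniformly for $0<h\le1$ and for centres in any bounded subset of $\mathcal H$.*

*(ii) For every $\lambda\ge1$ and $\varepsilon>0$ there are a space, an autoregression with coefficient $\rho$ and a centre $x$, such that (G1)–(G4) hold and*

$$\limsup_{h\to0}\frac{\ln\psi_x(h)}{\ln\Phi_x(h)}\le\kappa_\gamma(\rho,\lambda)+\varepsilon .$$

So Theorem 2 is optimal for every $(\gamma,\rho,\lambda)$. Optimality is meant over all seminorms; a particular one may give a larger exponent. Theorems 3 and 4(i) immediately give the following answer about (H5b).

**Corollary 1** *Let $a>2$. Under (G1)–(G3), if (H5b) holds at some $x\in\mathcal H$ along a sequence $h\to0$, then*

$$\kappa_\gamma(\rho_\infty)\le\frac a{a-1}.$$

*In particular, this never happens when the cross-correlation operator is compact. Conversely, if $\kappa_\gamma(\rho)<a/(a-1)$, then some geometrically α-mixing sequence satisfying (G1)–(G3) satisfies (H5b) and (U5b) on every bounded subset of $\mathcal H$.*

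We do not decide whether the two-sided bound can hold at the boundary value $\kappa_\gamma(\rho)=a/(a-1)$.

## 4 Covariance terms of the local linear estimator

In [10], condition (H5b) is used to control sums of covariances of variables of the form

$$K\big(d(X_i,x)/h\big)\,\big(\beta(X_i,x)/h\big)^k\,H^l\big((y-Y_i)/g\big).$$

These variables are bounded and vanish when $X_i\notin B(x,h)$. For Gaussian designs, the following result replaces that condition.

(G5) The numbers $\rho_k=\rho(X_1,X_{1+k})$ satisfy $\sup_{k\ge1}\rho_k\le\rho$ and $\sum_k\rho_k<\infty$. Moreover, $Y_i$ is a fixed function of $(X_i,\epsilon_i)$, where the $\epsilon_i$ are i.i.d. and independent of $(X_i)$.

The first part of (G5) holds with $\rho=\sin(2\pi\alpha(1))$ as soon as $0<\alpha(1)<1/4$ and $\sum_k\alpha(k)<\infty$.

**Proposition 1** *Assume (G1)–(G5). For each $\varepsilon>0$ there is $C$ such that, for all $n$, all $0<h\le1$ and all $\Gamma_i=u(X_i,Y_i)$ with $|u(z,y)|\le1_{B(x,h)}(z)$,*

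$$\sum_{1\le i\ne j\le n}|\mathrm{Cov}(\Gamma_i,\Gamma_j)|\le C\,n\,\Phi_x(h)^{\kappa_\gamma(\rho,\lambda)-\varepsilon}.$$

*The exponent $\kappa_\gamma(\rho,\lambda)$ cannot be replaced by a larger one.*

**Remark 1** The bound $O(n\Phi_x(h))$ for this sum already follows from $\sum_k\rho_k<\infty$. Proposition 1 gives the worst-case order by which the dependence can change the variance. We do not claim a new first-order rate for the estimator.

## 5 Numerical results

For $\gamma=2$, Definition 2 gives

$$\kappa_2(\rho)=1+\frac{\operatorname{arsinh}c}{c}=1+\frac{1-\rho^2}{\rho}\operatorname{artanh}\rho .$$

**Table 1** Guaranteed exponents for $\gamma=2$ and $x\in\mathcal H$.

| $\rho$ | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|
| Nelson, $2/(1+\rho)$ | 1.538 | 1.333 | 1.176 | 1.053 |
| Anderson, $2-\rho^2$ | 1.910 | 1.750 | 1.510 | 1.190 |
| Optimal, $\kappa_2(\rho)$ | 1.939 | 1.824 | 1.632 | 1.311 |

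The improvement on Anderson's exponent is strict for all $\gamma>0$ and $0<\rho<1$. Indeed, $\omega-\delta_1$ is a non-degenerate probability measure under which $\ln s$ has mean $-\frac12\ln(1-\rho^2)$, so Jensen's inequality applies.

For Gaussian curves with $\gamma=2$ and centres in $\mathcal H$, Corollary 1 shows that (H5b) with $a>4$ forces $\rho_\infty>0.88$. With $a>6$ it forces $\rho_\infty>0.94$. The hypothesis thus requires consecutive curves to be very strongly correlated in infinitely many directions.

On the other hand, $\kappa_2(0.79)>3/2>\kappa_2(0.80)$. So, for the same curves and centres, the joint probability condition of [14] always holds when $\sup_k\rho_k\le0.79$, and it can fail when $\rho_1=0.80$.

## 6 Appendix

We use three known facts. In them, $U$ is a centred Gaussian vector and $K,K'$ are closed convex symmetric sets.

(F1) $P(U\in K+x)\le P(U\in K)$ for all $x$ [1]. If $x$ has Cameron–Martin norm $|x|$, then $P(U\in K+x)\ge e^{-|x|^2/2}P(U\in K)$ [2].

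(F2) $P(U\in K\cap K')\ge P(U\in K)P(U\in K')$ [18].

(F3) Let $\rho(U_1,U_2)\le\rho$, and let $f(U_1)$ and $g(U_2)$ be square integrable, with Wiener chaos components $f_j$ and $g_j$. Then

$$E[f(U_1)g(U_2)]=\sum_{j\ge0}E[f_jg_j],\qquad |E[f_jg_j]|\le\rho^j\|f_j\|_2\|g_j\|_2 .$$

Moreover, if $\tilde U$ is an independent copy of $U_1$, then

$$S(f):=E\big[f(U_1)f(\rho U_1+\sqrt{1-\rho^2}\,\tilde U)\big]=\sum_j\rho^j\|f_j\|_2^2$$

(see [8, Chapter 4]). In particular, $|E[f(U_1)g(U_2)]|\le\sqrt{S(f)S(g)}$.

**Proof of Lemma 1** The function $G$ is concave with $G'(0)=2$, so both sides vanish for $t\ge1$. For $t\le1$, the supremum defining $J(t)$ is attained where $G'(v)=2t$.

Put $z=1+(1-\rho^2)v$ and $r=\rho/z$. Then $G(v)=\ln(z^2-\rho^2)-\ln(1-\rho^2)$, and so

$$t=\frac{(1-\rho^2)z}{z^2-\rho^2},\qquad ct=\frac{2r}{1-r^2},\qquad \frac{dt}{dv}=-t^2(1+r^2).$$

Since $J'(t)=-2v$, we obtain

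$$t^2J''(t)=\frac2{1+r^2}=1+\frac1{\sqrt{1+c^2t^2}}=\omega([1,t^{-1/2}]).$$

Also $J(1)=J'(1)=0$. Hence $J(t)=\int_t^1(y-t)y^{-2}\,\omega([1,y^{-1/2}])\,dy$. On the other hand,

$$I(s^2t)=\int_t^1(y-t)\,y^{-2}\,1_{\{s\le y^{-1/2}\}}\,dy .$$

Fubini's theorem completes the proof. ∎

**Proof of Lemma 2** We proceed in three steps.

*Step 1: Gaussian functions.* Suppose that $f_k(y)=e^{-\langle A_ky,y\rangle/2}$ with $A_k\succeq0$. Then $F(y)=e^{-\langle Ay,y\rangle/2}$ with $A=\frac12\sum_kw_ks_k^2A_k$. Work in an orthonormal eigenbasis of $A$, with eigenvalues $v_i$, and let $v_{ki}\ge0$ be the diagonal entries of $A_k$. A direct computation and Hadamard's inequality give

$$S(F)=\prod_ie^{-G(v_i)/2},\qquad \int f_k\,d\mathsf g=\det(\mathrm{Id}+A_k)^{-1/2}\ge\prod_i(1+v_{ki})^{-1/2}.$$

Fix $i$ and put $t=G'(v_i)/2$. Since $I$ is non-increasing and vanishes at infinity, admissibility and Lemma 1 give $\sum_kw_kI(s_k^2t)\le J(t)$. Therefore

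$$\sum_kw_k\ln(1+v_{ki})\le\sum_kw_k\big(s_k^2t\,v_{ki}+I(s_k^2t)\big)\le2tv_i+J(t)=G(v_i).$$

This proves the lemma for such functions and, by homogeneity, for their positive multiples.

*Step 2: a maximiser exists.* Fix $M>0$. Let $\mathcal C_M$ be the set of $f=e^{-V}$ such that $V$ and $M|y|^2/2-V$ are convex, $\int f\,d\mathsf g=1$ and $\int yf\,d\mathsf g=0$. By homogeneity, it suffices to prove that $S(F)\le1$ when all the $f_k$ belong to $\mathcal C_M$.

Let $y_0$ minimise $W=V+|y|^2/2$. Then

$$\tfrac12|y-y_0|^2\le W(y)-W(y_0)\le\tfrac{M+1}2|y-y_0|^2 .$$

The normalisation bounds $|W(y_0)|$, and the centring then bounds $|y_0|$, by constants depending only on $m$ and $M$. Hence $V(0)$ and $\nabla V(0)$ are bounded on $\mathcal C_M$, and convexity gives $f(y)\le e^{C(1+|y|)}$.

By the Arzelà–Ascoli theorem and dominated convergence, $\mathcal C_M$ is compact for locally uniform convergence and $(f_k)\mapsto S(F)$ is continuous. Let $\Lambda\in(0,\infty)$ be its maximum.

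*Step 3: doubling.* For $f\in\mathcal C_M$ define

$$f^z(y)=f\Big(\frac{z+y}{\sqrt2}\Big)f\Big(\frac{z-y}{\sqrt2}\Big),\qquad f^*(z)=\int f^z(y)\,d\mathsf g(y).$$

The function $f^z$ is even and satisfies the two convexity conditions, so $f^z/f^*(z)\in\mathcal C_M$.

We also have $f^*\in\mathcal C_M$. It is log-concave by Prékopa's theorem. The function $f^*(z)e^{M|z|^2/2}$ is log-convex, being a mixture of log-convex functions. Finally, $f^*\mathsf g$ is the law of $(\zeta+\zeta')/\sqrt2$ for independent $\zeta,\zeta'$ of law $f\mathsf g$, so it is a centred probability measure.

Let $(f_k)$ be a maximiser, and let $(Z,Z')$ and $(T,T')$ be independent copies of the correlated pair. By rotation invariance,

$$\Lambda^2=S(F)^2=E\big[F^Z(T)\,F^{Z'}(T')\big],\qquad F^z(y)=\prod_k\big(f_k^{s_kz}(s_ky)\big)^{w_k/2}.$$

The definition of $\Lambda$ gives $S(F^z)\le\Lambda\prod_kf_k^*(s_kz)^{w_k}$. Condition on $(Z,Z')$ and apply (F3) to $(T,T')$. We obtain

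$$\Lambda^2\le\Lambda\,S\Big(\prod_kf_k^*(s_k\,\cdot)^{w_k/2}\Big).$$

So $(f_k^*)$ is again a maximiser.

After $j$ iterations, the $k$-th function is the density, with respect to $\mathsf g$, of a normalised sum of $2^j$ independent centred vectors of law $f_k\mathsf g$. By compactness, a subsequence of these maximisers converges to a maximiser. By the central limit theorem, each function in the limit is the $\mathsf g$-density of a centred Gaussian law. Being log-concave, it is a multiple of $e^{-\langle A_ky,y\rangle/2}$ with $A_k\succeq0$. Step 1 now gives $\Lambda\le1$. ∎

**Proof of Lemma 3** Let $\mathcal E=\{Z\in K+x,\ Z'\in K+x\}$. By exchangeability, $Z$ and $Z'$ have the same conditional mean $b$ given $\mathcal E$. Put $K'=K+x-b$.

Take an admissible family with $s_1=1$ and $w_1=2/(1+\rho)$. For $M>0$ let

$$f_k(y)=\exp\big(\langle\theta_k,y\rangle-\tfrac M2\,\mathrm{dist}(y,s_kK')^2\big),$$

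where $\theta_k$ minimises $\int f_k\,d\mathsf g$. This integral is strictly convex and coercive in $\theta_k$, so the minimiser exists and makes $f_k\mathsf g$ centred. Thus Lemma 2 applies.

A shift of the pair by $(b,b)$ gives

$$S(F)=E\Big[F(Z-b)\,F(Z'-b)\exp\frac{\langle b,Z+Z'\rangle-|b|^2}{1+\rho}\Big].$$

Restrict this expectation to $\mathcal E$ and apply Jensen's inequality. On $K'$ the function $\ln F$ is linear, so $\ln F(Z-b)$ and $\ln F(Z'-b)$ have conditional mean zero. With Lemma 2, this yields

$$\ln P(\mathcal E)+\frac{|b|^2}{1+\rho}\le\ln S(F)\le\sum_kw_k\ln\int f_k\,d\mathsf g .$$

By minimality, we may replace $\theta_1$ by $-b$, and every other $\theta_k$ by 0, on the right-hand side. Now let $M\to\infty$. The first integral tends to

$$\int_{K'}e^{-\langle b,y\rangle}\,d\mathsf g(y)=e^{|b|^2/2}\,\mathsf g(K+x).$$

The others tend to $\mathsf g(s_kK')$, which is at most $\mathsf g(s_kK)$ by (F1). The terms in $|b|^2$ cancel, and

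$$\ln P(\mathcal E)\le\frac2{1+\rho}\ln\mathsf g(K+x)+\sum_{k\ge2}w_k\ln\mathsf g(s_kK).$$

Choose $\sum_{k\ge2}w_k\delta_{s_k}$ to be the image of $\tilde\omega$, restricted to $[1,j]$, under rounding up to $2^{-j}\mathbb Z$. The resulting family is admissible. Letting $j\to\infty$ proves the lemma, because $s\mapsto\ln\mathsf g(sK)$ is continuous and bounded on $[1,\infty)$. ∎

**Proof of Theorem 1** We prove slightly more. Let $(U_1,U_2)$ be a centred Gaussian pair in $\mathscr F^2$ with $\rho(U_1,U_2)\le\rho$. The two laws may differ. Let $x_i$ lie in the support of $U_i$, and put $L^i_x(h)=-\ln P(U_i\in B(x,h))$. We claim that

$$-\ln P\big(U_1\in B(x_1,h),\,U_2\in B(x_2,h)\big)\ge\sum_{i=1}^2\Big[\frac{L^i_{x_i}(h)}{1+\rho}+\frac12\int L^i_0(sh)\,\tilde\omega(ds)\Big].\tag{2}$$

By separability and the Hahn–Banach theorem, $N=\sup_k|\ell_k|$ for a sequence of continuous linear functionals. First replace $N$ by $\max_{k\le p}|\ell_k|$.

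Write $(\ell_k(U_i))_{k\le p}=T_iZ_i$, where $T_i$ is injective and $Z_i$ is a standard Gaussian vector. Since $x_i$ is in the support, $(\ell_k(x_i))_{k\le p}=T_iz_i$ for some $z_i$. The event $\{U_i\in B(x_i,h)\}$ is then $\{Z_i\in K_i+z_i\}$, where $K_i=\{z:|T_iz|_\infty\le h\}$.

By (F3), the joint probability is at most $\big(S(1_{K_1+z_1})\,S(1_{K_2+z_2})\big)^{1/2}$, and Lemma 3 gives (2) for this seminorm. As $p\to\infty$, the balls decrease to those of $N$, so (2) follows by monotone convergence. For equal laws, (2) is (1). ∎

**Proof of Theorem 2** By (G3) and Fatou's lemma,

$$\liminf_{h\to0}\frac1{L(h)}\int L(sh)\,\tilde\omega(ds)\ge\kappa_\gamma(\rho)-\frac2{1+\rho}\ge0 .$$

Divide (2) by $L_x(h)$ and use (G4). ∎

**Proof of Theorem 3** The bounds on $\Phi_x$ follow from (F1). By (G2),

$$\mathrm{Var}\big(\ell(X_1)+\ell'(X_2)\big)\ge(1-\rho)\big(\mathrm{Var}\,\ell(X_1)+\mathrm{Var}\,\ell'(X_2)\big).$$

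So, for the law of $(X_1,X_2)$, the squared Cameron–Martin norm of $(x_1,x_2)$ is at most $(|x_1|_{\mathcal H}^2+|x_2|_{\mathcal H}^2)/(1-\rho)$. By (F1), uniformly on $S_{\mathscr F}$,

$$C^{-1}\psi_0(h)\le\psi_{x_1,x_2}(h)\le\psi_0(h).\tag{3}$$

Together with (F2), this proves the lower bound.

For the upper bound, fix $\rho'\in(\rho_\infty,1)$ and choose $\mathcal N$, of dimension $p$, such that $U_i=X_i^{\mathcal N}$ satisfy $\rho(U_1,U_2)\le\rho'$. The pair $(U_1,U_2)$ is independent of $\mathcal N$. Conditioning on $\mathcal N$ and using (F1) and then (2), we get

$$-\ln\psi_0(h)\ge\frac12\int\big(L^1_0(sh)+L^2_0(sh)\big)\,\omega_{\rho'}(ds).$$

The vector $X_i-U_i$ is Gaussian of dimension at most $p$, and it is independent of $U_i$. So, for $\eta>0$ and $h\le1$,

$$\Phi_0((1+\eta)h)\ge c_\eta\,h^p\,P\big(U_i\in B(0,h)\big).$$

By (G3), $\ln(1/h)=o(L(h))$. Letting $\eta\to0$, we obtain $\liminf_{h\to0} L_0^i(sh)/L(h)\ge s^{-\gamma}$. Fatou's lemma gives $\liminf_{h\to0}\ln\psi_0(h)/\ln\Phi_0(h)\ge\kappa_\gamma(\rho')$. Now let $\rho'\downarrow\rho_\infty$ and use (3). ∎

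**Proof of Theorem 4** *(i)* Let $\mathscr F$ be the space of sequences $(y_k)_{k\ge1}$ in $\mathbb R^m$ that tend to 0, with $N(y)=\sup_k|y_k|$. Consider the autoregression with coefficient $r\in[0,\rho]$ whose marginal law is that of

$$\Big(m^{-1/2}\,(k-\tfrac12)^{-1/\gamma}\,Z_k\Big)_{k\ge1},\qquad Z_k\ \text{i.i.d. of law }\mathsf g .$$

For standard vectors $Z,Z'$ in $\mathbb R^m$ with cross-covariance $r\,\mathrm{Id}$, put

$$p_m(v)=-\ln P\big(|Z|^2\le mv^{2/\gamma}\big),\qquad q_m(v)=-\ln P\big(\max(|Z|^2,|Z'|^2)\le mv^{2/\gamma}\big).$$

By (F2), $q_m\le2p_m$. Bounding each coordinate separately gives $p_m\le mp_1$, and $p_1$ is integrable on $(0,\infty)$. With $\delta=h^\gamma$, independence of the blocks gives

$$L(h)=\sum_kp_m\big((k-\tfrac12)\delta\big),\qquad -\ln\psi_0(h)=\sum_kq_m\big((k-\tfrac12)\delta\big).$$

We first show that these sums equal their integrals up to a bounded error. A centred Gaussian density decreases along rays. Hence the functions

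$$p_m(v)-\frac m\gamma\ln_+\frac1v\qquad\text{and}\qquad q_m(v)-\frac{2m}\gamma\ln_+\frac1v$$

are bounded and monotone on $(0,1]$ and on $[1,\infty)$. For an integrable function $u$ of bounded variation, $\sum_ku((k-\frac12)\delta)$ differs from $\delta^{-1}\int_0^\infty u$ by at most its total variation.

For the logarithmic part, put $j=\lfloor1/\delta+1/2\rfloor$. Stirling's formula gives, for $\delta\le1$,

$$\sum_k\ln_+\frac1{(k-\frac12)\delta}=-j\ln\delta-\ln\frac{\Gamma(j+\frac12)}{\Gamma(\frac12)}=\frac1\delta+O(1).$$

Therefore, with $A_m=\int_0^\infty p_m$ and $B_m(r)=\int_0^\infty q_m$,

$$L(h)=A_mh^{-\gamma}+O(1),\qquad -\ln\psi_0(h)=B_m(r)h^{-\gamma}+O(1).\tag{4}$$

Now take $r=\rho$ and let $m\to\infty$. Put $t=v^{2/\gamma}$. By Cramér's theorem [4], $p_m(v)/m\to I(t)/2$, and $q_m(v)/m$ tends to

$$\sup_{v_1,v_2\ge0}\Big\{-\ln E\,e^{-(v_1\zeta^2+v_2\zeta'^2)/2}-\frac t2(v_1+v_2)\Big\},$$

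where $\zeta,\zeta'$ are standard normal with correlation $\rho$. The expression in braces is concave and symmetric in $(v_1,v_2)$. So the supremum may be taken over $v_1=v_2$, and it equals $J(t)/2$. Dominated convergence and Lemma 1 give

$$\frac{B_m(\rho)}{A_m}\longrightarrow\frac{\int_0^\infty J(v^{2/\gamma})\,dv}{\int_0^\infty I(v^{2/\gamma})\,dv}=\int s^{-\gamma}\,\omega(ds)=\kappa_\gamma(\rho).\tag{5}$$

Choose $m$ with $B_m(\rho)/A_m<\kappa$. The function $B_m$ is continuous on $[0,\rho]$, by dominated convergence, and $B_m(0)=2A_m$. Hence $B_m(r)=\kappa A_m$ for some $r\in[0,\rho]$. Then (4), (3) and (F1) prove (i).

*(ii)* Take the sequence above with $r=\rho$ and $m$ large. Take an independent second sequence of the same kind, with coefficient $\rho$, block size 1 and index $\gamma/2$. Its coordinates have standard deviations $\tau_k=(k-\frac12)^{-2/\gamma}$. We mark its quantities by a prime, so that $L'(h)=O(h^{-\gamma/2})$ by (4).

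Equip the product space with the maximum of the two norms. Let $x=(0,x')$, where

$$x'_k=\theta\,(k-\tfrac12)^{-\nu},\qquad \nu=\frac{1+4/\gamma}{2+\gamma},\qquad\theta\ge0 .$$

For $\theta>0$, a Riemann sum approximation gives

$$D(h):=\frac12\sum_k\tau_k^{-2}(x_k'-h)_+^2\ \sim\ \frac{\theta^{2+\gamma}h^{-\gamma}}2\int_0^1y^{4/\gamma}(y^{-\nu}-1)^2\,dy .$$

The integral is finite because $4/\gamma-2\nu=\nu\gamma-1>-1$. Choose $\theta$ so that $h^\gamma D(h)\to(\lambda-1)A_m$, taking $\theta=0$ if $\lambda=1$.

The Gaussian tail bound, applied to each coordinate, gives $L'_{x'}(h)\ge D(h)$. For the converse, fix $\eta\in(0,1)$ and put $y_k=(x_k'-(1-\eta)h)_+$. Then $B(y,\eta h)\subset B(x',h)$. The squared Cameron–Martin norm of $y$ is $2D((1-\eta)h)$. That of $(y,y)$, for the pair, is $4D((1-\eta)h)/(1+\rho)$. By (F1) and (F2),

$$L'_{x'}(h)\le D((1-\eta)h)+L'(\eta h),\qquad -\ln\psi'_{x'}(h)\le\frac{2D((1-\eta)h)}{1+\rho}+2L'(\eta h).$$

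Let $h\to0$ and then $\eta\to0$. In the product space we obtain $L(h)\sim A_mh^{-\gamma}$, $L_x(h)\sim\lambda A_mh^{-\gamma}$ and

$$\limsup_{h\to0}\frac{\ln\psi_x(h)}{\ln\Phi_x(h)}\le\frac1\lambda\,\frac{B_m(\rho)}{A_m}+\Big(1-\frac1\lambda\Big)\frac2{1+\rho}.$$

By (5), this proves (ii). ∎

**Proof of Proposition 1** Let $f(X_i)=E[\Gamma_i\mid X_i]$, so that $|f|\le1_{B(x,h)}$. By (G5) and (F3), for $k\ge1$,

$$|\mathrm{Cov}(\Gamma_1,\Gamma_{1+k})|\le\sum_{j\ge1}\rho_k^{\,j}\|f_j\|_2^2\le\frac{\rho_k}\rho\,S(f)\le\frac{\rho_k}\rho\,S(1_{B(x,h)}).$$

The last factor is $\psi_x(h)$ for the autoregression with coefficient $\rho$ and the same marginal law. By Theorem 2, it is at most $C\Phi_x(h)^{\kappa_\gamma(\rho,\lambda)-\varepsilon}$. Summing over the lags gives the bound.

For optimality, take the examples of Theorem 4(ii) with $\kappa_\gamma(\rho,\lambda)+\varepsilon<2$, and $\Gamma_i=1_{B(x,h)}(X_i)$. Then

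$$\mathrm{Cov}(\Gamma_1,\Gamma_2)=\psi_x(h)-\Phi_x(h)^2\ge\Phi_x(h)^{\kappa_\gamma(\rho,\lambda)+\varepsilon+o(1)},$$

and $\varepsilon$ can be taken arbitrarily small. ∎

**Remark 2** The exponents remain optimal when they are expressed through the mixing coefficient, with $\rho=\sin(2\pi\alpha(1))$. Indeed, an autoregression with coefficient $r$ has $\alpha(1)=\arcsin(r)/2\pi$. This follows from the Markov property, (F3), and Borell's theorem [3] that half-spaces maximise $S(1_A)$ among sets $A$ of given measure.
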